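# Ascending Prices and Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller whose posted price never falls gives no bidder a reason to delay her arrival. Hajiaghayi, Kleinberg, and Sandholm used such prices to sell $k$ units to bidders with independent values from known distributions, losing an $O(\sqrt{\log k/k})$ fraction of the optimum efficiency. Later algorithms reduced the loss to $\Theta(1/\sqrt k)$, but their prices can fall. We show that falling prices are unnecessary. For every $k$, anonymous non-decreasing prices that change only after a sale achieve the best worst-case ratio that any online algorithm can achieve against the ex-ante relaxation. Against the prophet, their optimal ratio is within an additive $O(\sqrt{\log k}/k)$ of the unrestricted one, so the two losses are asymptotically equal. For two units both ratios equal $1.5951\ldots$.

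We also treat a fixed supply and an unknown number $n$ of i.i.d. bidders with a known distribution. We characterize the non-decreasing growth rates of the competitive ratio that are achievable, and show that the optimal ratio for $n\le N$ is $(1+o(1))\ln N/\ln\ln N$. Non-decreasing prices attain these bounds as well. All of our results concern efficiency.

## Introduction

In an online market, a buyer can often choose when to show up. A traveler who expects a fare to drop will wait. This is a difficulty for mechanisms built from optimal stopping rules, because the optimal threshold decreases as the remaining opportunities to sell run out.

(Hajiaghayi, Kleinberg, & Sandholm 2007), henceforth HKS, addressed the difficulty by requiring non-decreasing prices. They computed the best such mechanism by dynamic programming, and analyzed it by proving a prophet inequality for a single fixed price. A single price is now known to be asymptotically worse than the optimal stopping rule. This leaves open how much of the loss is caused by fixing the price and how much by forbidding it to fall. We show that, in the worst case, forbidding it to fall costs nothing against one standard benchmark and at most a lower-order term against the other.

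### Setting

We use the model of HKS. There are $k$ identical units and $n$ bidders. Each bidder wants one unit, has quasilinear utility, and has a private arrival time, departure time, and value. She may misreport all three, except that she cannot report an early arrival. The bids $X_1,\dots,X_n$ are independent and nonnegative, with finite means and known distributions. The *efficiency* of an outcome is the total value of the winners.

An *ascending mechanism* maintains a price that depends only on the past and never decreases. While units remain, it offers each bidder the current price once, at her reported arrival. She buys if her bid exceeds the price. Ties result in a sale unless we specify otherwise.

Every ascending mechanism is *temporally strategyproof*: truthful reporting of all three parameters is a dominant strategy. Indeed, a bidder cannot affect the history before her true arrival. By arriving later she faces no lower a price and no larger a stock. Her reported value does not affect her price, and her reported departure is ignored.

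Let $V_k$ be the largest expected efficiency of an unrestricted *gambler*, who accepts or rejects each bid on seeing it. Let $Z_t$ be the number of bids exceeding $t$, and put

$$M_k=\int_0^\infty \mathbb E\min(k,Z_t)\,dt,\qquad L_k=\int_0^\infty \min(k,\mathbb EZ_t)\,dt .$$

The *prophet's value* $M_k$ is the expected sum of the $k$ largest bids. The *ex-ante relaxation* $L_k\ge M_k$ is the optimum when the supply constraint need only hold in expectation. A mechanism is *$\rho$-competitive* if its expected efficiency is at least $M_k/\rho$.

For known $n$, taking the worst case over all $n$ and all distributions, define

$$\beta_k=\sup M_k/V_k,\qquad \gamma_k=\inf V_k/L_k .$$

Let $\beta_k^\uparrow\ge\beta_k$ be the infimum of all $\rho$ such that every instance admits a $\rho$-competitive ascending mechanism.

### Our contributions

Theorem 7 of HKS, together with its fixed-price algorithm, gives for large $k$

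$$1+\sqrt{\frac1{512k}}\le\beta_k\le\beta_k^\uparrow\le1+\sqrt{\frac{8\ln k}{k}} .$$

Our main result (Theorem 6) is a deterministic, polynomial-time ascending mechanism with expected efficiency at least $\gamma_kL_k$, for every $k$ and all finitely supported bids. General distributions incur an arbitrarily small further loss. No online algorithm guarantees a larger fraction of $L_k$. The mechanism uses at most $k$ prices and does not need to know the arrival order in advance. We deduce (Theorem 11) that

$$\beta_k\le\beta_k^\uparrow\le\beta_k+O\!\left(\frac{\sqrt{\ln k}}{k}\right),\qquad \lim_{k\to\infty}\frac{\beta_k^\uparrow-1}{\beta_k-1}=1 .$$

For two units we prove $\beta_2^\uparrow=\beta_2=1.5951\ldots$ (Theorem 5). We do not prove exact equality for $k\ge3$. The table shows the guaranteed fraction of the prophet's value.

| $k$ | 2 | 3 | 4 | 8 | $k\to\infty$ |
|---|---|---|---|---|---|
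| Best single price | 0.5859 | 0.6309 | 0.6605 | 0.7240 | $1-\Theta(\sqrt{\log k/k})$ |
| Best earlier bound, unrestricted gambler | 0.6148 | 0.6741 | 0.7120 | 0.7887 | $1-\Theta(1/\sqrt k)$ |
| Ascending prices (this paper) | 0.6269 | 0.6741 | 0.7120 | 0.7887 | $1-\Theta(1/\sqrt k)$ |

For i.i.d. bids and unknown $n$, HKS ruled out a constant ratio, gave an $O(\log n(\log\log n)^2)$ upper bound, and asked for tight bounds. Theorem 1 supplies them, as functions of $n$, for efficiency and every fixed $k$.

### Prior work on online auctions

Non-decreasing prices were used to prevent temporal manipulation by (Lavi & Nisan 2000) and (Awerbuch, Azar, & Meyerson 2003). In our setting, the best earlier guarantees we know of for such prices are those of a single price. These are due to (Chawla, Devanur, & Lykouris 2020), and (Jiang, Ma, & Zhang 2022b) proved that no single price improves on them. Pricing in multi-unit combinatorial markets is studied by (Chawla *et al.* 2025) and (Huang 2026).

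For one unit and an uncertain horizon of at most $N$, (Alijani *et al.* 2020) proved a lower bound of $\Omega(\log N/\log\log N)$. Our lower bound refines the multi-scale construction used there and by HKS. For large budgets, (Balseiro, Kroer, & Kumar 2023) obtained a nearly optimal logarithmic ratio by prescribing a time-varying rate of consumption. Our upper bound uses the same idea.

### Prior work on prophet inequalities

The classical prophet inequality states that $\beta_1=2$ (Krengel & Sucheston 1977), and one threshold suffices (Samuel-Cahn 1984). Hence $\beta_1^\uparrow=2$. (Alaei 2014) proved $\gamma_k\ge1-1/\sqrt{k+3}$. (Jiang, Ma, & Zhang 2022a) determined $\gamma_k$ for all $k$ through a differential equation; their values form the middle row of the table. They also proved the numerical bound $0.6269$ on $1/\beta_2$ from above, which Theorem 5 matches. The algorithms in these two papers may refuse a bid and later accept an equal or smaller one.

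We use the recursion for marginal values familiar from sequential assignment (Derman, Lieberman, & Ross 1972). Reduction to two-point bids is standard for ex-ante inequalities (Lee & Singla 2018), as is the intuition that increasing order is the hardest. The step we add is to use the value of the sorted two-point instance as a potential function that an ascending mechanism can maintain.

## Unknown $n$: matching bounds

In this section the bids are i.i.d. from a known distribution, and the mechanism does not know $n$. A ratio is *achievable* if, for every distribution, some mechanism attains it for all admissible $n$ simultaneously. The lower bounds use bidders who depart immediately, so they apply to all online mechanisms, truthful or not.

**Theorem 1.** *Fix $k$.*

*(a) If $n\le N$ for a known $N$, the optimal competitive ratio is $(1+o(1))\ln N/\ln\ln N$ as $N\to\infty$.*

*(b) Let $n$ be unbounded, and let $f:\mathbb N\to[1,\infty)$ be non-decreasing. The ratio $Cf(n)$ is achievable for some constant $C$ if and only if*

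$$\sum_{n\ge1}\frac1{n\,f(n)\ln(1+f(n))}<\infty. \tag{1}$$

*Both upper bounds are attained by ascending mechanisms that break ties at random.*

For example, $O(\log n\,(\log\log\log n)^{1+\varepsilon})$ is achievable for every $\varepsilon>0$, while $O(\log n\,\log\log\log n)$ is not. The theorem follows from two lemmas.

**Lemma 2.** *Let $0<\delta\le1/4$ and $N\le\infty$. Let $b:(0,\infty)\to(0,\delta/8]$ be non-increasing and constant on $(0,1]$, with $\int_1^N b(s)\,ds/s\le(1-2\delta)k$. Then some ascending mechanism has, for every $n\le N$, expected efficiency at least*

$$\frac{b(n)}k\left(1+\ln\frac{\delta k}{b(n)}\right)M_k .$$

*Proof.* Put $a_t=\int_{t-1}^t\min(\delta,b(s)/s)\,ds$. Then $a_1=b(1)(1+\ln(\delta/b(1)))$, so $2b(1)\le a_1\le\delta/2$. For $t\ge2$,

$$ta_t=\int_0^1 b(t-1+z)\frac{t}{t-1+z}\,dz,$$

which is non-increasing in $t$ and at most $2b(1)$. Thus $ta_t$ is non-increasing for all $t\ge1$. Also $\sum_{t\le N}a_t\le(1-\delta)k$.

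We define the prices inductively so that bidder $t$ buys with probability $a_t$. Let $S_t$ be the probability that a unit remains when she arrives. The expected number of earlier sales is at most $(1-\delta)k$, so Markov's inequality gives $S_t\ge\delta$. Hence

$$q_t:=a_t/S_t\le 1/(2t)\le1/(t+1).$$

Post the upper $q_t$-quantile of the bid distribution, breaking ties so that the offer is accepted with probability exactly $q_t$. We have $S_{t+1}\ge(1-q_t)S_t\ge\frac t{t+1}S_t$ and $a_{t+1}\le\frac t{t+1}a_t$. Therefore $q_{t+1}\le q_t$, and the prices never decrease.

Fix $x\ge0$ and let $u=\Pr(X_1>x)$. The expected number of winning bids above $x$ is

$$\sum_{t\le n}S_t\min(q_t,u)\ge\sum_{t\le n}\min(a_t,\delta u)\ge\int_0^n\min\!\left(\delta u,\frac{b(n)}s\right)ds=\varphi(nu),$$

where $\varphi(z)=\int_0^1\min(\delta z,b(n)/s)\,ds$. The function $\varphi$ is concave and non-decreasing, with $\varphi(0)=0$. So $\varphi(nu)\ge\min(k,nu)\,\varphi(k)/k$. Integrating over $x$ gives efficiency at least $L_k\varphi(k)/k$. Finally, $L_k\ge M_k$ and $\varphi(k)=b(n)(1+\ln(\delta k/b(n)))$. □

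**Lemma 3.** *Let $K\ge2$ and $R_1,\dots,R_m\ge2K$ be integers. Put $n_1=2Kk$ and $n_{j+1}=R_jn_j$. There is a bid distribution on which the ratios $\rho(n)$ of every mechanism satisfy*

$$\sum_{j=1}^m\frac1{\rho(n_j)}\le\frac{1+2K^2\sum_{j=1}^m1/R_j}{(1-1/K)(1-e^{-K})}.$$

*Proof.* Let a bid equal $K^j$ with probability $Kk/n_j$ for $1\le j\le m$, and $0$ otherwise. These $m$ probabilities sum to at most $2/3$. When $n=n_j$, split the bidders into $k$ equal groups. Each group contains a bid $K^j$ with probability at least $1-e^{-K}$, so $M_k\ge(1-e^{-K})kK^j$.

Let $y_i$ be the expected number of sales to bidders in $(n_{i-1},n_i]$, where $n_0=0$. This number is the same for all $n\ge n_i$, and $\sum_iy_i\le k$. The expected efficiency from that block is at most

$$K^iy_i+n_i\sum_{l>i}K^l\frac{Kk}{n_l}\le K^i\left(y_i+\frac{2K^2k}{R_i}\right),$$

because $n_l/n_i\ge R_i(2K)^{l-i-1}$. Hence

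$$\frac{1-e^{-K}}{\rho(n_j)}\le\sum_{i\le j}K^{i-j}\left(\frac{y_i}k+\frac{2K^2}{R_i}\right).$$

Summing over $j$ proves the lemma. □

*Proof of Theorem 1.* (a) Write $\Lambda=\ln N$. For large $N$, Lemma 2 applies with $\delta=1/\ln\Lambda$ and $b\equiv(1-2\delta)k/\Lambda$. It gives the ratio $(1+o(1))\Lambda/\ln\Lambda$.

Conversely, apply Lemma 3 with all $R_j=\lceil\Lambda\rceil$ and the largest $m$ for which $n_m\le N$. Then $m=(1+o(1))\Lambda/\ln\Lambda$ and $\sum_j1/R_j\to0$. So some $\rho(n_j)$ is at least $(1-o(1))(1-1/K)(1-e^{-K})m$. The constant $K$ can be taken arbitrarily large.

(b) Suppose (1) holds. Take $\delta=1/4$ and $b(s)=c/g(\lceil s\rceil)$, where $g=f\ln(1+f)$. For sufficiently small $c>0$, Lemma 2 applies and $\delta k/b(n)\ge f(n)$. Since $1+\ln f\ge\ln(1+f)$, the ratio is at most $(k/c)f(n)$.

Conversely, suppose $Cf(n)$ is achievable, with $C\ge1$. Apply Lemma 3 with $K=2$ and $R_j=\lceil48Cf(n_j)\rceil$. For every $m$, the sum $\Sigma=\sum_{j\le m}1/(Cf(n_j))$ satisfies

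$$\Sigma\le3+24\sum_{j\le m}1/R_j\le3+\Sigma/2 .$$

Thus $\sum_j1/f(n_j)\le6C$. The terms of (1) with $n_j\le n<n_{j+1}$ sum to at most

$$\frac{1+\ln R_j}{f(n_j)\ln(1+f(n_j))}\le\frac{C'}{f(n_j)},$$

where $C'$ depends only on $C$. So (1) holds. □

## Prophet inequalities

From now on $n$ is known, and the bids need not be identically distributed.

**Question 4.** *How much weaker does the $k$-unit prophet inequality become when the gambler's threshold may never decrease?*

### Example: the case $k=2$

With two units nothing is lost, and both prices can be announced in advance.

**Theorem 5.**

$$\beta_2^\uparrow=\beta_2=\beta^*:=\max_{0<q\le1}\frac{3-q^2(2-\ln q)}{2-q}=1.5951\ldots$$

*Proof.* We first show $\beta_2^\uparrow\le\beta^*$. We may assume that the bids are not all zero. Rescale them so that the solution of $w=\sum_i\mathbb E(X_i-w)^+$, a classical single-unit threshold, is $w=1$. Let $F(t)=\Pr(Z_t=0)$. Let $\theta$ be the least number in $[0,1]$ such that

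$$I:=\int_\theta^1\frac{dt}{F(t)}\le1 ;$$

it exists by monotone convergence. Sell the first unit at price $\theta$ and the second at price $1$.

Let $Y$ be the minimum of $1$ and the first winning bid, with $Y=0$ until there is a sale. Put $e_i=\mathbb E(X_i-1)^+$, and let $R\le1$ be the sum of $e_i$ over bidders yet to arrive. Consider the quantity

$$(\text{efficiency so far})-Y+R\cdot\mathbf 1\{\text{a unit remains}\}.$$

If bidder $i$ finds two units, its expected change is $e_i-e_i=0$. If she finds one unit, its expected change is $\Pr(X_i\ge1)(1-R+e_i)\ge0$. It starts at $1$, so the expected efficiency is at least $1+\mathbb EY$.

Next we show $\mathbb EY\ge\theta$. Put $g_i=\Pr(X_i<\theta)$ and $G=\prod_ig_i$. For $\theta<t<1$, put $u_i=\Pr(X_i>t)$, so that $F(t)=\prod_i(1-u_i)>0$. If no bid lies in $[\theta,t]$ and some bid exceeds $t$, then $Y>t$. Since $(g_i+u_i)(1-u_i)\ge g_i$,

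$$\Pr(Y>t)\ge\prod_i(g_i+u_i)-G\ge G\left(\frac1{F(t)}-1\right).$$

Therefore $\mathbb EY\ge\theta(1-G)+G(I-1+\theta)=\theta-G(1-I)$. If $G>0$, then $F$ is positive just below $\theta$, and the minimality of $\theta$ forces $I=1$. So in all cases the expected efficiency is at least $1+\theta$.

For the prophet, when $\theta<t<1$ we have

$$\Pr(Z_t=1)=F(t)\sum_i\frac{u_i}{1-u_i}\ge-F(t)\ln F(t).$$

Hence $\mathbb E\min(2,Z_t)\le2-F(t)(2-\ln F(t))$. Since $\int_1^\infty\mathbb EZ_t\,dt=1$,

$$M_2\le3-\int_\theta^1F(t)(2-\ln F(t))\,dt .$$

The definition of $\beta^*$ gives $-q(2-\ln q)\le(2\beta^*-3)/q-\beta^*$, and letting $q\to0$ in that definition gives $\beta^*\ge3/2$. Using $I\le1$,

$$M_2\le3+(2\beta^*-3)-\beta^*(1-\theta)=\beta^*(1+\theta).$$

It remains to show $\beta_2\ge\beta^*$. Numerically this is the bound of (Jiang, Ma, & Zhang 2022a); we give an instance to verify the closed form. Fix $q\in(0,1)$. The instance has, in order:

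- two sure bids of $1-q$;
- many i.i.d. $\{0,1\}$-valued bids, which all vanish with probability $q$;
- one bid equal to $1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise.

Backward induction shows that, after the sure bids, one unit is worth $1$ to the gambler and two units are worth $2-q$. The sure bids add nothing, so $V_2=2-q$. In the limit, the number of bids equal to $1$ is Poisson with mean $-\ln q$. Letting $\varepsilon\to0$ as well,

$$M_2\to1+2(1-q)+q\bigl(2-q(2-\ln q)\bigr)=3-q^2(2-\ln q).\qquad\square$$

### Selling any number of units

Suppose that the bids have finite supports. A *ticket* $(x,q)$ is a bid equal to $x>0$ with probability $q$, and $0$ otherwise. Give bidder $i$ one ticket $(x,\Pr(X_i=x))$ for each positive $x$ in her support.

For a set $A$ of tickets, imagine a market in which the tickets are *independent* and arrive in *increasing* order of value, with ties ordered in a fixed way. Let $W_j(A)$ be the value of the unrestricted gambler with $j$ units in this market, and let $\Delta_j(A)=W_j(A)-W_{j-1}(A)$. Our mechanism consults this imaginary market once for each unit.

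> **Algorithm ASCEND**
>
> **Input:** the bid distributions and the supply $k$
>
> set $p=0$ and let $A$ be the set of all tickets
> **for** $j=k$ down to $1$
> &emsp; set $p=\max(p,\Delta_j(A))$
> &emsp; delete from $A$ all tickets of value less than $p$
> &emsp; offer price $p$ to successive bidders until one buys, deleting each bidder's tickets from $A$ after her offer
> &emsp; stop if no bidders remain

**Theorem 6 (main theorem).** *Let the bids be independent with finite supports, and let $A^*$ be the set of all $m$ tickets. ASCEND is an ascending mechanism, uses $O(n+m\log m+k^2m)$ arithmetic operations, and has expected efficiency at least*

$$W_k(A^*)\ge\gamma_kL_k .$$

*This holds even if an adversary chooses each next bidder from the history, without seeing future bids, provided that the seller learns after each offer which bidder received it. For arbitrary distributions with finite means and any $\varepsilon>0$, some ascending mechanism obtains $(\gamma_k-\varepsilon)L_k$. The constant $\gamma_k$ cannot be improved by any gambler.*

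We begin with the gambler's recursion. A *value vector* is a vector $U=(U_0,\dots,U_k)$ with $U_0=0$ whose marginals $\Delta_j(U)=U_j-U_{j-1}$ are nonnegative and non-increasing. Set $\Delta_0(U)=\infty$. For $x\ge0$, define $U^x$ by $U^x_0=0$ and

$$U^x_j=\max(U_j,\,x+U_{j-1})=U_j+(x-\Delta_j(U))^+ . \tag{2}$$

Subtracting consecutive entries gives

$$\Delta_j(U^x)=\min\bigl(\Delta_{j-1}(U),\,\max(x,\Delta_j(U))\bigr). \tag{3}$$

For a bid $X$, let $T_XU=\mathbb E\,U^X$. If $Y_1,\dots,Y_r$ are the tickets of $A$ in increasing order, then $W(A)=T_{Y_1}\cdots T_{Y_r}0$. Equations (2) and (3) immediately give four facts.

1. $T_XU$ is a value vector, and its marginals are at least those of $U$.
2. If $U\le U'$ entrywise, then $T_XU\le T_XU'$.
3. If each marginal of $U$ is at most that of $U'$, the same holds for $T_XU$ and $T_XU'$.
4. If $X\le y$, then $\Delta_j(T_XU)\le\max(y,\Delta_j(U))$.

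The first lemma shows that the price never needs to fall, and that the increases made by ASCEND cost nothing in the imaginary market.

**Lemma 7.** *(a) If $A'\subseteq A$, then $\Delta_j(A')\le\Delta_j(A)$.*

*(b) If $A'$ consists of the tickets of $A$ with value at least $\Delta_j(A)$, then $W_j(A')=W_j(A)$.*

*Proof.* (a) Inserting an operator into the product raises all marginals weakly, by fact 1. The operators applied afterwards preserve this, by fact 3.

(b) Assume $A'\ne A$. Let $y<\Delta_j(A)$ be the largest value in $A\setminus A'$. The vector $W(A)$ is obtained from $W(A')$ by applying the operators of $A\setminus A'$. Fact 4 gives $\Delta_j(A)\le\max(y,\Delta_j(A'))$, and hence $\Delta_j(A')>y$. By fact 1, the $j$th marginal stays above $y$ as these operators are applied. By (2), none of them changes the $j$th entry. □

The next two lemmas show that a real bidder, arriving now, is worth at least as much as her tickets in their sorted positions.

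**Lemma 8.** *Let $X$ and $Y$ be tickets with values $x\ge y$. Then $T_YT_XU\le T_XT_YU$ for every value vector $U$.*

*Proof.* Take $X$ and $Y$ independent, and fix $j\ge1$. Both $(U^X)^Y_j$ and $(U^Y)^X_j$ equal

$$\max(U_j,\ X+U_{j-1},\ Y+U_{j-1},\ X+Y+U_{j-2}),$$

where the last term is omitted if $j=1$. Call the expectation of this maximum $C_j$. Jensen's inequality gives $(T_YT_XU)_j\le C_j$.

By (3), $\Delta_j(U^Y)$ always lies between $\Delta_j(U)$ and $\max(y,\Delta_j(U))$. Consider $\max(U^Y_j,\,X+U^Y_{j-1})$. If $X\le\Delta_j(U)$, the first term attains the maximum for both outcomes of $Y$. Otherwise $X=x\ge\max(y,\Delta_j(U))$, and the second term attains it for both outcomes. So the expectation over $Y$ commutes with the maximum, which gives $(T_XT_YU)_j=C_j$. □

**Lemma 9.** *If $B\subseteq A$ is the set of tickets of a bid $X$, then $W(A)\le T_XW(A\setminus B)$.*

*Proof.* In the product defining $W(A)$, move the tickets of $B$ to the front, starting with the lowest. Each adjacent exchange moves a ticket ahead of one of no greater value. By Lemma 8 and fact 2, no entry of the resulting vector decreases.

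We are left with the operators of $B$ applied to $W(A\setminus B)$. By (2) and fact 1, the ticket $(x,q)$ adds at most $q(x-\Delta_j(A\setminus B))^+$ to the $j$th entry. These bounds sum to $\mathbb E(X-\Delta_j(A\setminus B))^+$, which is what $T_X$ adds. □

*Proof of Theorem 6.* The price never decreases by construction. After the tickets are sorted, each of the at most $k$ evaluations of $W(A)$ takes $O(km)$ operations.

Let $j$ be the number of unsold units, and define

$$\Phi=(\text{efficiency so far})+W_j(A).$$

Initially $\Phi=W_k(A^*)$, and at the end $\Phi$ is the efficiency. We show that no step decreases $\Phi$ in expectation.

Consider a price update. If $p$ does not change, no ticket is deleted. If $p$ rises to $\Delta_j(A)$, then $W_j(A)$ is unchanged by Lemma 7(b). In both cases, Lemma 7(a) ensures that

$$\Delta_j(A')\le p\quad\text{for every }A'\subseteq A, \tag{4}$$

and this remains true until the next sale.

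Now condition on the history and on the choice of the next bidder $i$. Her tickets in $A$ form a set $B$, which is exactly the set of tickets of the bid $X=X_i\mathbf 1\{X_i\ge p\}$. Put $A'=A\setminus B$. The value collected from her, plus the new value of the second term of $\Phi$, has expectation

$$W_j(A')+\mathbb E\bigl[(X_i-\Delta_j(A'))\mathbf 1\{X_i\ge p\}\bigr]
=W_j(A')+\mathbb E(X-\Delta_j(A'))^+\ \ge\ W_j(A).$$

The equality uses (4), and the inequality is Lemma 9. Thus the expected efficiency is at least $W_k(A^*)$.

The imaginary market on $A^*$ is itself an instance with independent bids. It has the same value of $\mathbb EZ_t$ as the real market for every $t\ge0$, and hence the same $L_k$. The definition of $\gamma_k$ now gives $W_k(A^*)\ge\gamma_kL_k$. The same definition shows that the constant cannot be improved.

For general distributions, replace $X_i$ by $\min(r,2^{-r}\lfloor2^rX_i\rfloor)$ for a large integer $r$. The ex-ante values converge to $L_k$ by monotone convergence. Run ASCEND on the rounded distributions, and round each price up to a multiple of $2^{-r}$. These prices are non-decreasing and at most $r$. On the true bids they make the same sales as ASCEND makes on the rounded bids. □

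In two common cases the mechanism also matches the unrestricted constant against the prophet, the second in the limit $\varepsilon\to0$.

**Corollary 10.** *Let the bids have finite supports. If each bid has only one possible positive value, ASCEND is $\beta_k$-competitive. If instead each bid is positive with probability at most $\varepsilon\le1$, it is $\beta_k/(1-\varepsilon/2)$-competitive.*

*Proof.* We have $\beta_kW_k(A^*)\ge M'$, where $M'$ is the prophet's value in the imaginary market. In the first case $M'=M_k$.

In the second case, let $u=\Pr(X_i>t)\le\varepsilon$. The largest of bidder $i$'s independent tickets exceeds $t$ with probability at least $1-e^{-u}\ge(1-\varepsilon/2)u$. It therefore stochastically dominates a copy of $X_i$ that is independently replaced by $0$ with probability $\varepsilon/2$. These replacements cost the prophet at most an $\varepsilon/2$ fraction of his value, so $M'\ge(1-\varepsilon/2)M_k$. □

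### Comparison with the unrestricted gambler

We now compare $\beta_k^\uparrow$ with $\beta_k$ for general bids. The comparison does not require knowing either constant.

**Theorem 11.** *For every $k$,*

$$\beta_k\le\beta_k^\uparrow\le\frac1{\gamma_k}\le1+\frac1{\sqrt{k+3}-1}.$$

*As $k\to\infty$, we have $1/\gamma_k\le\beta_k+O(\sqrt{\ln k}/k)$, and consequently*

$$\frac{\beta_k^\uparrow-1}{\beta_k-1}=1+O\!\left(\sqrt{\frac{\ln k}k}\right).$$

The proof turns an instance that is hard against $L_k$ into one that is almost as hard against $M_k$. For $0<c\le1$, let $cA$ be the set $A$ with every ticket $(x,q)$ replaced by $(x,cq)$.

**Lemma 12.** *If $1\le s\le k$ is an integer and $c=s/k$, then $W_s(cA)\le c\,W_k(A)$.*

*Proof.* Let $H_A$ be the piecewise linear interpolation of $W(A)$ on $[0,k]$. It is concave and non-decreasing. We prove by induction on $|A|$ that

$$W_j(cA)\le U_j:=cH_A(j/c)\qquad(0\le j\le s).$$

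This is trivial for $A=\emptyset$ and for $j=0$. Let $A^+$ be obtained from $A$ by adding a new lowest ticket $(x,q)$. Fix $j\ge1$ and put $y=j/c\ge1$. Interpolating (2) gives

$$H_{A^+}(y)=H_A(y)+q\int_{y-1}^y(x-H_A'(z))^+dz .$$

The difference $U_j-U_{j-1}$ is the average slope of $H_A$ on $[y-1/c,y]$. By concavity it is at least the average slope on $[y-1,y]$. Fact 2 and Jensen's inequality give

$$W_j(cA^+)\le U_j+cq\,(x-U_j+U_{j-1})^+\le U_j+cq\int_{y-1}^y(x-H_A'(z))^+dz=cH_{A^+}(y).$$

Taking $j=s$ proves the lemma. □

*Proof of Theorem 11.* The first chain follows from Theorem 6, the inequality $M_k\le L_k$, and Alaei's bound $\gamma_k\ge1-1/\sqrt{k+3}$.

For large $k$, put $s=k-\lceil\sqrt{2k\ln k}\rceil$ and $c=s/k$. Take any instance with finite supports, with gambler's value $V_k$ and ex-ante value $L_k$. Keep its highest tickets up to total probability $k$, reducing the probability of the last one if necessary. Call the resulting set $A$. Then $\sum_{(x,q)\in A}xq=L_k$.

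Reducing ticket probabilities cannot raise $W_k$, by (2) and fact 2. So Theorem 6 gives $W_k(A)\le W_k(A^*)\le V_k$. By Lemma 12,

$$D:=W_s(cA)\le cV_k .$$

Let $w=\Delta_s(cA)$, which is at most $D/s$ by concavity. Form a new instance consisting of $k$ sure bids of $w$, followed by the independent tickets of $cA$ in increasing order. Again by concavity, its gambler's value is

$$V'=\max_{0\le j\le k}\{W_j(cA)+(k-j)w\}=D+(k-s)w\le D/c\le V_k .$$

Let $Z$ be the number of nonzero tickets in the new instance. Since $\mathbb EZ\le s$, the Chernoff bound gives

$$\Pr(Z\ge k)\le e^{k-s}(s/k)^k\le e^{-(k-s)^2/(2k)}\le1/k .$$

When $Z\le k$, the prophet can take every nonzero ticket and $k-Z$ sure bids. Given that a particular ticket is nonzero, this event has probability at least $\Pr(Z\le k-1)\ge1-1/k$. Also $\mathbb E(k-Z)^+\ge k-s$. So the prophet's value satisfies

$$M'\ge(1-1/k)\,cL_k+(k-s)w .$$

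On the other hand,

$$M'\le\beta_kV'=D+(k-s)w+(\beta_k-1)V'\le(k-s)w+(c+\beta_k-1)V_k .$$

Comparing the two bounds yields

$$\frac{L_k}{V_k}\le\frac k{k-1}\left(1+\frac ks(\beta_k-1)\right).$$

This extends to all instances by the rounding used in Theorem 6, since rounding bids down cannot increase $V_k$. The right side is therefore an upper bound on $1/\gamma_k$.

We have $k/s=1+O(\sqrt{\ln k/k})$, and the first chain gives $\beta_k-1=O(1/\sqrt k)$. Hence $1/\gamma_k\le\beta_k+O(\sqrt{\ln k}/k)$. The last assertion follows from the lower bound $\beta_k-1\ge1/\sqrt{512k}$ of HKS. □

In particular, for independent bids and known $n$, the efficiency-maximizing mechanism with non-decreasing prices, which is the object of Theorem 3 of HKS, has worst-case ratio $1+\Theta(1/\sqrt k)$.

## Conclusions and open problems

For independent bids, a seller can commit never to lower her price and still obtain the optimal worst-case guarantee against the ex-ante relaxation. Against the prophet, the commitment costs nothing for $k\le2$ and at most a lower-order term as $k$ grows. For a fixed supply and an unknown number of i.i.d. bidders, ascending prices are also asymptotically optimal.

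Is $\beta_k^\uparrow=\beta_k$ for every $k$? Our argument loses only when it replaces a bid by independent tickets, which can reduce the prophet's value. Theorem 5 avoids this replacement, but we do not know how to do so for $k\ge3$. It would also be of interest to extend Theorem 1 to a supply that grows with the market, and to find the corresponding bounds for revenue under anonymous prices.

## References

Alaei, S. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43(2):930–972.

Alijani, R.; Banerjee, S.; Gollapudi, S.; Munagala, K.; and Wang, K. 2020. Predict and match: Prophet inequalities with uncertain supply. arXiv:2001.06779.

Awerbuch, B.; Azar, Y.; and Meyerson, A. 2003. Reducing truth-telling online mechanisms to online optimization. In *ACM Symposium on Theory of Computing*, 503–510.

Balseiro, S. R.; Kroer, C.; and Kumar, R. 2023. Online resource allocation under horizon uncertainty. arXiv:2206.13606.

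Chawla, S.; Dang, T.; Huang, Z.; and Wang, Y. 2025. Multi-unit combinatorial prophet inequalities. arXiv:2505.16054.

Chawla, S.; Devanur, N.; and Lykouris, T. 2020. Static pricing for multi-unit prophet inequalities. arXiv:2007.07990.

Derman, C.; Lieberman, G. J.; and Ross, S. M. 1972. A sequential stochastic assignment problem. *Management Science* 18(7):349–355.

Hajiaghayi, M.; Kleinberg, R.; and Sandholm, T. 2007. Automated online mechanism design and prophet inequalities. In *AAAI*, 58–65.

Huang, Z. 2026. How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities. arXiv:2611.35365.

Jiang, J.; Ma, W.; and Zhang, J. 2022a. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2107.02058.

Jiang, J.; Ma, W.; and Zhang, J. 2022b. Tightness without counterexamples: A new approach and new results for prophet inequalities. arXiv:2205.00588.

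Krengel, U., and Sucheston, L. 1977. Semiamarts and finite values. *Bull. Am. Math. Soc.* 83:745–747.

Lavi, R., and Nisan, N. 2000. Competitive analysis of incentive compatible on-line auctions. In *ACM Conference on Electronic Commerce*, 233–241.

Lee, E., and Singla, S. 2018. Optimal online contention resolution schemes via ex-ante prophet inequalities. In *European Symposium on Algorithms*.

Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Prob.* 12:1213–1216.
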